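# The range of the higher mutual informations and the reach of pairwise interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to an absolute constant factor, the extreme values of the multivariate mutual information $I_n$, and examines what information functions reveal about the order of interactions. For $n\ge3$ variables with $N\ge2$ values, the maximum and minimum of $I_n$ are of order $\pm2^nn^{-1/2}\log N$. Gibbs laws with only pairwise interactions, of unrestricted strength, reach both orders on every alphabet. Pairwise laws also reproduce the mean entropy landscape of any law within $O(\sqrt n\log N)$ bits on the same alphabet. On larger alphabets they realize exactly any prescribed values of all mutual informations of degree at least three. In the opposite direction, we prove an entropy inequality valid for every Ising model, whatever its size, couplings and fields. It implies that no Ising model on $n$ spins matches all the joint entropies of $n/3$ independent Borromean triples within $o(n)$ bits.

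## 1 Introduction

This article concerns $n$ random variables $X_1,\dots,X_n$ with finitely many values. Baudot, Tapia, Bennequin and Goaillard [1] describe such a system by its *information landscape*, the collection of the entropies and mutual informations of all its subfamilies. They interpret large positive or negative values of $I_k$ as higher-order statistical interactions.

Their work leaves two questions. They recall that $|I_3|\le\min_iH(X_i)$, and ask for inequalities in degrees $k\ge4$. They also point out how little is known about the relation between the factorization of a law, which records the order of its energy interactions, and the form of its information.

The functions $I_k$ go back to McGill [2] and Hu Kuo Ting [3], and Han [4] studied their symmetric combinations. Matsuda [5] associated their negativity with frustration. In [1] the binary minima of $I_3$ are identified with Borromean links, and Baudot [6] proposed Brunnian links for the higher degrees. Reing, Ver Steeg and Galstyan [7] showed that maximum distance separable codes maximize a related family of nonnegative measures. Buzzi and Zambotti [8] studied the mean entropy profiles of large systems, with no restriction on the interactions.

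Factorization has been approached through maximum entropy models [9, 10, 11]. It is known from examples that entropies can fail to separate differently organized systems [12], and that frustrated pairwise systems can be synergistic [5, 13]. The distinction between higher-order mechanisms and higher-order behaviour is discussed in [14, 15]. We ask how much of the possible behaviour pairwise mechanisms can produce.

First, we give the optimal inequalities between $I_n$ and $\min_iH(X_i)$. This step is elementary, and its extremal laws use alphabets that grow with $n$.

Second, we find the order of the extrema on every alphabet, including the binary one, and show that pairwise laws reach it (Theorem 1). The construction is a single conservation law. Conservation laws also approximate every mean landscape (Theorem 2). With larger alphabets, they lead to pairwise laws having arbitrary informations in degrees three and higher (Theorem 3).

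Third, we show that the full landscape of a large binary system can nevertheless exclude all pairwise models, by a margin proportional to its size (Theorem 4 and its corollary). The same method applies, on any alphabet, to modules whose probabilities are bounded below (Theorem 5).

Three probabilistic and analytic lemmas are proved in Section 4.

## 2 Results

### 2.1 Information functions and pairwise laws

We write $\log$ for the logarithm in base 2, $[n]=\{1,\dots,n\}$, and $D(\cdot\|\cdot)$ for the Kullback–Leibler divergence. For $S\subset[n]$, let $H(S)$ be the entropy of the joint variable $X_S$. The mutual informations are
$$I_J=\sum_{S\subset J}(-1)^{|S|-1}H(S),\qquad I_n=I_{[n]}.$$
Regrouping the terms gives, for every $i$,
$$I_n=\sum_{S\subset[n]\setminus\{i\}}(-1)^{|S|}H(X_i\mid X_S), \tag{1}$$
and also
$$I_n=I_{n-1}(X_1;\dots;X_{n-1})-I_{n-1}(X_1;\dots;X_{n-1}\mid X_n). \tag{2}$$
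By (1), an information of degree at least two vanishes when one of its variables is independent of all the others taken together.

The *full landscape* is the family $(H(S))_{S\subset[n]}$. The *mean landscape* is the sequence $(h_k)$, where $h_k$ is the average of $H(S)$ over the sets of size $k$. It determines the average mutual information in each degree.

For $0\le j\le n-2$, put $d_j=2h_{j+1}-h_j-h_{j+2}$. This is an average of conditional informations $I(X_a;X_b\mid X_S)$ with $|S|=j$. Two summations by parts give
$$I_n=\sum_{j=0}^{n-2}(-1)^j\binom{n-2}{j}d_j,\qquad d_j\ge0,\qquad\sum_jd_j\le h_1. \tag{3}$$

**Definition.** A law is *pairwise* if $P(x)\propto\exp\big(-\sum_{i<j}U_{ij}(x_i,x_j)\big)$ for real-valued functions $U_{ij}$. A pairwise law on $\{\pm1\}^n$ is an *Ising model*. There are no hidden variables.

Conditioning on some of the variables preserves this class. If $P$ is pairwise and $P'$ has the same two-variable marginals, then
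$$H(P')\le-\mathbb E_{P'}\log P=-\mathbb E_P\log P=H(P). \tag{4}$$

### 2.2 The inequalities in every degree

For $n\ge3$, put
$$B_n^+=\max_{j\text{ even}}\binom{n-2}{j},\qquad B_n^-=\max_{j\text{ odd}}\binom{n-2}{j},\qquad B_n=\max(B_n^+,B_n^-).$$
These numbers are of order $2^n/\sqrt n$, and $B_n\le2B_n^\pm$.

**Proposition 1.** *Every law of $n\ge3$ variables satisfies*
$$-B_n^-\min_iH(X_i)\ \le\ I_n\ \le\ B_n^+\min_iH(X_i).$$
*Both constants are optimal when the alphabets are unrestricted.*

*Proof.* Fix $i$, and let $u_j$ be the average of $H(X_i\mid X_S)$ over the sets $S\not\ni i$ of size $j$. By (1),
$$I_n=\sum_{j=0}^{n-2}(-1)^j\binom{n-2}{j}(u_j-u_{j+1}).$$
The differences are nonnegative and their sum is at most $H(X_i)$, which gives the bounds.

Now evaluate a uniformly random polynomial of degree at most $j$ at $n$ distinct points of a finite field $\mathbb F_q$. Then $H(S)=\min(|S|,j+1)\log q$, so $I_n=(-1)^j\binom{n-2}j\log q$. ∎

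*Remark.* This is a short consequence of Han's monotonicity [4], and the extremal laws are the codes used in [7]. The example requires $q\ge n$. It gives no lower bound when the number of values stays fixed and $n$ grows, which is the situation of [1].

### 2.3 Conservation laws and the extreme values

Let $\mathcal M^\pm(n,N)$ be the maximum of $\pm I_n$ over all laws on $[N]^n$. Let $\mathcal M_2^\pm(n,N)$ be its supremum over the pairwise laws.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $n\ge3$, all $N\ge2$ and both signs,*
$$B_n^\pm\max\{c\log N,\ \log N-21\}\ \le\ \mathcal M_2^\pm(n,N)\ \le\ \mathcal M^\pm(n,N)\ \le\ B_n^\pm\log N.$$

In particular, Ising models reach $\pm c'2^n/\sqrt n$ for some $c'>0$. Moreover $\mathcal M_2^\pm/\mathcal M^\pm\to1$ as $N\to\infty$, uniformly in $n$.

We first describe the construction. Give each value $v$ of $X_i$ an integer *charge* $a_i(v)$. Put $Q_T(x)=\sum_{i\in T}a_i(x_i)$ and $Q=Q_{[n]}$. A *conservation law* $P_{a,b}$ is the uniform law on a nonempty level set $\{Q=b\}$. It is the limit, as $\beta\to\infty$, of the laws proportional to
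$$\exp\big(-\beta(Q(x)-b)^2\big).$$
Expanding the square shows that these laws are pairwise. Since entropies are continuous, we may work with $P_{a,b}$.

Let $\xi$ be uniform on $[N]^n$ and independent of the charges, and take $b=Q(\xi)$. Define
$$Z_T=\#\{x\in[N]^T:Q_T(x)=Q_T(\xi)\},\qquad\ell_T=|T|\log N-\log Z_T.$$
Given $(a,b)$, the word $\xi$ has law $P_{a,b}$, and its restriction $\xi_S$ has probability $Z_{S^c}/Z_{[n]}$. The landscape of $P_{a,b}$ is therefore
$$H(S)=|S|\log N+\mathbb E[\ell_{S^c}-\ell_{[n]}\mid a,b]. \tag{5}$$

*Proof of Theorem 1.* The upper bound is Proposition 1. For the lower bounds, let the charges be independent Poisson variables of mean $M^2$. For $|T|=m$, put
$$e_m=\mathbb E\,\ell_T=H(Q_T(\xi)\mid a),\qquad c_m=2e_m-e_{m-1}-e_{m+1}.$$
Averaging (5) and (3) over $(a,b)$ gives
$$\mathbb E\,I_n(P_{a,b})=\sum_{j=0}^{n-2}(-1)^j\binom{n-2}{j}c_{n-1-j},\qquad c_m\ge0,\qquad\sum_{m=1}^{n-1}c_m\le\log N. \tag{6}$$
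Both $\mathcal M_2^+\ge\mathbb E\,I_n$ and $\mathcal M_2^-\ge-\mathbb E\,I_n$ hold for every $M$.

*Step 1: large alphabets.* Choose $j$ of the required parity with $\binom{n-2}j=B_n^\pm$. Put $r=n-1-j$ and $M=N^r/\sqrt r$.

Clearly $e_{r-1}\le(r-1)\log N$. An integer variable of variance $v$ has entropy at most $\frac12\log\big(2\pi e(v+\frac1{12})\big)$. For $|T|=r+1$, the variable $Q_T(\xi)$ is Poisson with variance at most $2N^{2r}$. Hence $e_{r+1}\le r\log N+3$.

To bound $e_r$ from below, take two independent uniform words of length $r$, and let $s$ be the number of places where they differ. The atoms of a Poisson law of mean $\mu$ are at most $\mu^{-1/2}$. So, when $s\ge1$, the two words have equal charge with probability at most $1/(M\sqrt s)$. The variable $s$ is binomial with parameter at least $1/2$, and therefore
$$\mathbb E[s^{-1/2};\,s\ge1]\le\Big(\mathbb E\frac2{s+1}\Big)^{1/2}\le\frac2{\sqrt r}.$$
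The probability of equal charges is $\mathbb E\,2^{-\ell_T}$, which is thus at most $3N^{-r}$. Jensen's inequality gives $e_r\ge r\log N-2$.

It follows that $c_r\ge\log N-7$, and that the other $c_m$ have sum at most 7. By (6),
$$\pm\mathbb E\,I_n\ge B_n^\pm(\log N-7)-7B_n\ge B_n^\pm(\log N-21).$$

*Step 2: a fixed alphabet.* Fix $N$ and $\lambda>0$. Put $r=\lfloor n/2\rfloor$, and define $M$ by
$$\lambda=\frac{N^r}{M\sqrt{2\pi r(1-1/N)}}. \tag{7}$$
Let $G$ be a standard Gaussian variable, and set
$$F(\lambda)=\mathbb E\ln\big(1+\mathrm{Poisson}(\lambda e^{-G^2/2})\big),\qquad K(\lambda)=F(N\lambda)-2F(\lambda)+F(\lambda/N).$$
By Lemma 3 (Section 4.2), $c_{r+u}\to K(\lambda N^u)/\ln2$ as $n\to\infty$, for each $u\in\mathbb Z$. In particular $K\ge0$.

By Lemma 4 (Section 4.3), these limits have sum $\log N$. Since the $c_m$ are nonnegative with sum at most $\log N$, the convergence holds in $\ell^1(\mathbb Z)$. The binomial coefficients in (6), divided by $B_n$, are at most 1 and tend to 1 for each fixed $u$. Hence
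$$\frac{\mathbb E\,I_n}{B_n}=\frac{(-1)^{n-1-r}}{\ln2}\,\Phi(\lambda)+o(1),\qquad\Phi(\lambda)=\sum_{u\in\mathbb Z}(-1)^uK(\lambda N^u).$$
Lemma 4 also shows that $\Phi$ is not identically zero. Since $\Phi(N\lambda)=-\Phi(\lambda)$, either sign is available for each $n$. We conclude that $\liminf_n\mathcal M_2^\pm(n,N)/B_n>0$.

*Step 3: uniformity.* Step 1 allows $c=1/2$ for $N\ge2^{42}$. After Step 2, only finitely many pairs $(n,N)$ remain, so it suffices to check that $\mathcal M_2^\pm(n,N)>0$.

Identical fair bits have $I_n=1$. For the other sign, take $(X_1,X_2,X_3)$ uniform on $\{100,010,001\}$ and $X_i=X_3$ for $i>3$. By (2), $I_n=I_3=\log(3/4)<0$. Both laws are limits of pairwise laws on any alphabet with at least two letters. ∎

### 2.4 The landscapes of pairwise laws

Charges of different magnitudes produce every mean landscape approximately.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every $n,N\ge2$ and every law $P$ on $[N]^n$, some pairwise law $P'$ on $[N]^n$ satisfies*
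$$|h_k(P')-h_k(P)|\le C\sqrt n\log N\qquad\text{for all }k.$$

*Proof.* Write $h_k=h_k(P)$ and put $g(m)=m\log N-h_n+h_{n-m}$ for $0\le m\le n$. This function is concave, vanishes at 0, and has slopes in $[0,\log N]$. Moreover
$$h_k=k\log N+g(n-k)-g(n). \tag{8}$$
For $0\le l\le n$, define
$$\mu_l=\max_m\big[g(m)-m(1-l/n)\log N\big],\qquad M_l=\lceil2^{\mu_l}\rceil.$$
Then $1=M_0\le M_1\le\dots\le M_n$. A supporting slope of $g$ at $m$ is within $(\log N)/n$ of one of the numbers $(1-l/n)\log N$. Hence
$$g(m)\le\min_l\big[\log M_l+m(1-l/n)\log N\big]\le g(m)+\log N+1. \tag{9}$$

Take independent charges, with $a_i(v)$ uniform on $[M_i]$, and set
$$\rho(T)=\min_{0\le l\le n}\big[\log M_l+|T\cap(l,n]|\log N\big]. \tag{10}$$
By Lemma 2 (Section 4.1), there is a choice of $(a,b)$ such that, for every $m$, the average of $\mathbb E[\,|\ell_T-\rho(T)|\mid a,b]$ over $|T|=m$ is $O(\log n)$.

For a uniformly random set $T$ of size $m$,
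$$\mathbb E\max_l\big|\,|T\cap(l,n]|-m(1-l/n)\big|\le\tfrac32\sqrt n.$$
Indeed, for a set $T'$ containing each index independently with probability $m/n$, Doob's inequality gives the bound $\sqrt n$. The sets $T$ and $T'$ can be coupled so that one contains the other, and then $\mathbb E|T\triangle T'|\le\sqrt n/2$.

By (9), the average of $\rho(T)$ is therefore $g(m)+O(\sqrt n\log N)$. Comparing (5) with (8) proves the estimate for $P_{a,b}$. A sufficiently close pairwise law gives $P'$. ∎

When the alphabets may be enlarged, we obtain exact equalities.

**Theorem 3.** *Let $n\ge3$, and allow arbitrary finite alphabets.*

1. *For any real numbers $(z_J)_{|J|\ge3}$, some pairwise law has $I_J=z_J$ for all $J\subset[n]$ with $|J|\ge3$.*
2. *If a law has $h_n>h_{n-1}$ and all $d_j>0$, some pairwise law has exactly the same mean landscape.*
3. *Let $n=3$. If a law has $H(X_i\mid X_j,X_k)$, $I(X_i;X_j)$ and $I(X_i;X_j\mid X_k)$ positive for all distinct $i,j,k$, some pairwise law has exactly the same full landscape.*

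The hypotheses of 2 and 3 hold for Lebesgue-almost every law whose alphabets have at least two letters.

*Proof.* For $J\subset[n]$ and $1\le r\le|J|$, put $g_{J,r}(S)=\min(|S\cap J|,r)$. Apply Lemma 2 to the variables in $J$, with $M_l=N^{|J|-r}$ for $l\ge1$, and let the other variables have one letter. By (5), there are pairwise laws with landscape $g_{J,r}\log N+O_n(1)$.

Enumerate the functions $g_{J,r}$ as $g_s$, $s\ge1$, and call these laws $P^s$. Let $P^0$ be the law on one-letter alphabets, and let $\mathcal K$ be the convex cone generated by the $g_s$.

*Claim.* If $L$ is a linear map from landscapes to $\mathbb R^d$, every interior point of $L(\mathcal K)$ is the image under $L$ of the landscape of a pairwise law.

The proof uses mixtures, as in [16, 17]. Given positive numbers $u_s$, put $\alpha_s=u_s/\log N$ and $\alpha_0=1-\sum_{s\ge1}\alpha_s$. On the disjoint unions of the alphabets, the mixture $\sum_s\alpha_sP^s$ has entropies
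$$H(S)=H(\alpha)+\sum_s\alpha_sH_{P^s}(S)\qquad(S\ne\emptyset).$$
As $N\to\infty$, this landscape tends to $\sum_su_sg_s$, locally uniformly in $u$.

The mixture is a limit of pairwise laws. Write $P^s=\exp(-\sum U^s_{ij})$. Give energy $U^s_{ij}-\binom n2^{-1}\ln\alpha_s$ to two letters of the same component $s$, and energy $\beta\to\infty$ to letters of different components. We thus have pairwise laws $P_u$, continuous in $u$, whose landscapes approximate $\sum u_sg_s$ as closely as we wish on any compact set of positive vectors $u$.

An interior point $z$ of $L(\mathcal K)$ can be written $z=\sum u_s^0Lg_s$ with all $u_s^0>0$. Let $R$ be a linear right inverse of $u\mapsto\sum u_sLg_s$. On a small closed ball about 0, the continuous map
$$y\mapsto L(H_{P_{u^0+Ry}})-z$$
can be made to differ from the identity by less than the radius. By Brouwer's theorem it has a zero. This proves the claim.

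For 1, take $L=(I_J)_{|J|\ge3}$. By (3), $g_{J,1}$ has $I_J=1$ and $g_{J,2}$ has $I_J=2-|J|<0$. Both have $I_{J'}=0$ unless $J'\subset J$. Treating the sets $J$ in decreasing order of size shows that $L(\mathcal K)$ is the whole space.

For 2, let $L$ give the mean landscape. We have
$$h_k=\sum_{j=0}^{n-2}d_j\min(k,j+1)+(h_n-h_{n-1})k,$$
which is a combination with positive coefficients of the basis $Lg_{[n],1},\dots,Lg_{[n],n}$.

For 3, let $L$ be the identity. The hypotheses define an open set of vectors. Each of them lies in $\mathcal K$, with coefficients

- $H(X_i\mid X_j,X_k)$ on $g_{\{i\},1}$;
- $\min\{I(X_i;X_j),I(X_i;X_j\mid X_k)\}$ on $g_{\{i,j\},1}$;
- $\max(I_3,0)$ on $g_{[3],1}$, and $\max(-I_3,0)$ on $g_{[3],2}$. ∎

*Remark.* The positivity hypotheses cannot simply be removed. By (4), a pairwise law whose variables are independent two by two is a product law.

### 2.5 Negativity without frustration

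The preceding constructions use very strong couplings. Exponentially large negative informations also occur with fixed ferromagnetic couplings, on a graph without cycles.

**Proposition 2.** *For every $\varepsilon\in(0,1)$ there are three positive coupling constants such that, for all large $n$, some zero-field Ising model on a tree with $n$ vertices, using only these couplings, has $I_n\le-(2-\varepsilon)^n$.*

*Proof.* Fix a small $\tau>0$. Put
$$q=\frac{\tanh2\tau}{\tanh3\tau},\qquad\alpha=\sqrt{2q-1},\qquad\theta=\frac{\tanh2\tau}{\alpha}.$$
Since $q\to2/3$ as $\tau\to0$, both $\alpha$ and $\theta$ lie in $(0,1)$.

Join a central spin $\sigma$ to $n-4$ leaves with edge correlation $\tanh\tau$, and to a spin $u$ with edge correlation $\theta$. Join $u$ to two leaves $y,y'$ with edge correlation $\alpha$. Given $u$, the spin $y$ is independent of the rest. By (2), omitting $u$ does not change the mutual information.

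Let $z$ be an observation with likelihoods $p_\pm(z)$ given $\sigma=\pm1$, and put $\lambda_z=\frac12\ln(p_+(z)/p_-(z))$. Then
$$H(\sigma\mid z)\ln2=\sum_z\sqrt{p_+(z)p_-(z)}\;\Theta(\lambda_z),\qquad\Theta(\lambda)=\cosh\lambda\,\ln(2\cosh\lambda)-\lambda\sinh\lambda.$$
The function $\Theta$ decays exponentially and satisfies $\Theta-\Theta''=1/\cosh$. Fourier inversion gives
$$H(\sigma\mid z)\ln2=\int_{\mathbb R}\frac{\Psi_z(t)\,dt}{2(1+t^2)\cosh(\pi t/2)},\qquad\Psi_z(t)=\sum_z\sqrt{p_+(z)p_-(z)}\,e^{it\lambda_z}.$$

The function $\Psi$ is multiplicative for observations that are independent given $\sigma$. A spin of correlation $\tanh a$ with $\sigma$ gives $\psi_a(t)=\cos(at)/\cosh a$. Thus $y$ and $y'$ each give $\psi_{2\tau}$.

The event $y=y'$ has probability $q$, and on it the correlation with $\sigma$ is $\tanh3\tau$. Off this event the pair carries no information about $\sigma$. So the pair gives $1-q+q\psi_{3\tau}$. By (1),
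$$I_n\ln2=\int_{\mathbb R}\frac{(1-\psi_\tau)^{n-4}\,\big[2(1-\psi_{2\tau})-q(1-\psi_{3\tau})\big]}{2(1+t^2)\cosh(\pi t/2)}\,dt.$$
The positive function $1-\psi_\tau$ attains its maximum $1+1/\cosh\tau$ exactly at the odd multiples of $\pi/\tau$. At all these points the bracket has the same value, which tends to $-4/3$ as $\tau\to0$. Both factors are periodic. For small fixed $\tau$, it follows that $I_n<0$ for large $n$ and $(-I_n)^{1/n}\to1+1/\cosh\tau$. ∎

### 2.6 Borromean links and an inequality for Ising models

We now turn to what pairwise laws cannot do. The tool is a transformation of laws on $\{\pm1\}^n$. Products of words are taken coordinatewise, and $*$ is convolution for this product.

Let $X^1,X^2$ be independent with law $P$. Let $(X^3,X^4)$ be a conditionally independent copy of $(X^1,X^2)$ given $X^1X^2$. Such copies are a standard device of entropic additive combinatorics [18]. Put
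$$Y^a=\tfrac12(X^1+X^2+X^3+X^4)-X^a\qquad(a=1,\dots,4).$$
At each site the four signs have product 1, so they are all equal or split two against two. Hence $Y^a\in\{\pm1\}^n$. In fact $Y^a$ is the majority of the other three words. The symmetries of the construction act transitively on the four indices, so the $Y^a$ have a common law, which we call $P^\sharp$.

**Lemma 1.** *For arbitrary laws $P,R$ on $\{\pm1\}^n$:*

1. *$P^\sharp$ and $P$ have the same one- and two-variable marginals.*
2. *$D(P^\sharp\|R^\sharp)\le4D(P\|R)$.*
3. *The transformation commutes with products of laws. On $d\ge1$ spins, with $\chi=x_1\cdots x_d$ and $|\theta|\le1$, it sends $2^{-d}(1+\theta\chi)$ to $2^{-d}(1+\lambda_d\theta\chi)$, where $\lambda_d=(3+(-1)^d)/2^d$.*

Note that $\lambda_1=\lambda_2=1$, whereas $0<\lambda_d\le1/4$ for $d\ge3$.

*Proof.* The $4\times4$ matrix defining the $Y^a$ is orthogonal and fixes $(1,1,1,1)$. Therefore
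$$\sum_aY_i^a=\sum_aX_i^a,\qquad\sum_aY_i^aY_j^a=\sum_aX_i^aX_j^a.$$
Taking expectations proves 1.

The quadruple has law $\prod_aP(x^a)/(P*P)(x^1x^2)$ on the set $x^1x^2=x^3x^4$. When $D(P\|R)$ is finite, the divergence between the two quadruple laws is thus $4D(P\|R)-D(P*P\|R*R)$. Data processing gives 2.

Compatibility with products is clear. For the last assertion, take as reference the uniform law on quadruples with $x^1x^2=x^3x^4$. The density of the quadruple is a function of the parities $\chi^a=\chi(x^a)$, whose product is 1. It therefore has the form
$$1+\theta\sum_{a=1}^4\chi^a+\sum_{b=2}^4\theta_b\,\chi^1\chi^b.$$
Under the reference law the sites are independent. At each site, $y=y^4$ is uniform and
$$\mathbb E[x^a\mid y]=y/2\quad(a\le3),\qquad\mathbb E[x^4\mid y]=-y/2,\qquad\mathbb E[x^1x^b\mid y]=0\quad(b\ge2).$$
Taking the conditional expectation of the density given $Y^4$ proves 3. ∎

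**Theorem 4.** *Let $X$ follow any Ising model on $n$ spins. Let $T_1,\dots,T_m$ be disjoint sets of at least three spins each, and put $\chi_t=\prod_{i\in T_t}X_i$. Then*
$$n-H(X)\ \ge\ \frac98\sum_{t=1}^m\big(1-H(\chi_t)\big).$$

For general laws the best constant is 1. An Ising model must therefore lose a fixed extra proportion of entropy for every parity that it biases, however large the system is.

*Proof.* Let $P$ be the law of $X$. Put
$$\theta_t=\mathbb E\chi_t,\qquad R=2^{-n}\prod_t(1+\theta_t\chi_t),\qquad A=\sum_t\big(1-H(\chi_t)\big),\qquad\Delta=D(P\|R).$$
Then $n-H(X)=A+\Delta$. By (4) and Lemma 1,
$$A+\Delta\le n-H(P^\sharp)=D(P^\sharp\|R^\sharp)+\mathbb E_{P^\sharp}\log(2^nR^\sharp).$$
Jensen's inequality bounds the last term by $D(P^\sharp\|R^\sharp)+\log\mathbb E_{R^\sharp}[2^nR^\sharp]$. By Lemma 1 and Pinsker's inequality,
$$\log\mathbb E_{R^\sharp}[2^nR^\sharp]=\sum_t\log\big(1+\lambda_{|T_t|}^2\theta_t^2\big)\le\sum_t\frac{\theta_t^2}{16\ln2}\le\frac A8.$$
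Hence $A+\Delta\le8\Delta+A/8$, that is, $\Delta\ge A/8$. ∎

The Borromean triple of [1] consists of two independent fair spins and their product. For $m$ independent such triples $T_1,\dots,T_m$, the full landscape is
$$H_{\rm Bor}(S)=\sum_t\min(|S\cap T_t|,2).$$

**Corollary.** *Every Ising model on $3m$ spins has a set $S$ with $|H(S)-H_{\rm Bor}(S)|\ge m/20000$.*

*Proof.* Put $\delta(S)=|S|-H(S)$. We first show that every law on a triple $T$ of spins satisfies
$$\delta(T)\le\tfrac{17}{16}\big(1-H(\chi)\big)+80\sum_{e\subset T,\ |e|=2}\delta(e). \tag{11}$$
Let $\pi_\pm=P(\chi=\pm1)$ and $v_\pm=\big(\mathbb E[X_i1_{\chi=\pm1}]\big)_{i\in T}$. The chain rule gives
$$\delta(T)=1-H(\chi)+\sum_\pm\pi_\pm\big(2-H(X_T\mid\chi=\pm1)\big).$$
Each term of the sum is at most $2\pi_\pm$. By the chi-square bound on divergence, it is also at most $|v_\pm|^2/(\pi_\pm\ln2)$.

The coordinates of $v_\pm$ are $\frac12(\mathbb EX_i\pm\mathbb EX_jX_k)$. Pinsker's inequality therefore gives $|v_+|^2+|v_-|^2\le2\ln2\sum_e\delta(e)$. The terms with $\pi_\pm\ge1/40$ contribute at most $80\sum_e\delta(e)$ in total. A term with $\pi_\pm<1/40$ contributes at most $1/20$, and in that case $1-H(\chi)>4/5$. This proves (11).

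With Theorem 4, we obtain an inequality involving only the landscape of an Ising model:
$$\delta([3m])\ \ge\ \frac{18}{17}\sum_t\Big(\delta(T_t)-80\sum_{e\subset T_t,\ |e|=2}\delta(e)\Big). \tag{12}$$

Suppose now that $|H-H_{\rm Bor}|\le\eta$ on all sets. Then $\delta(S)$ is within $\eta$ of the number of complete triples in $S$. Order the triples at random, put $j=\lfloor m/2\rfloor$, and let $W$ be the union of the first $j$. Write $\delta(S\mid W)=\delta(S\cup W)-\delta(W)$.

Apply (12) to the remaining spins conditionally on $X_W$, and average over $X_W$ and the order. The terms are bounded as follows.

- The left side is at most $m-j+2\eta$.
- Split the remaining pairs into three families, each containing one pair from every remaining triple. Since $\delta(\cdot\mid W)$ is superadditive, each family contributes at most $2\eta$ to $\sum_e\delta(e\mid W)$.
- The expected value of $\delta$ for a new triple, given $i$ others, is nondecreasing in $i$. Its sum over $0\le i\le j$ is at least $j+1-\eta$. As $m-j\le j+1$, the remaining triples contribute at least $m-j-\eta$.

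Thus $m-j+2\eta\ge\frac{18}{17}(m-j-481\eta)$, which gives $m/2\le8692\,\eta$. ∎

### 2.7 Modules on arbitrary alphabets

For a law $p$, let $p^*$ be the law of maximal entropy with the same one- and two-variable marginals. The difference $\kappa(p)=H(p^*)-H(p)$ is the total connected information of orders at least three [9]. If $p$ is positive, then $p^*$ is pairwise and $\kappa(p)=D(p\|p^*)$.

A marginal of a pairwise law need not be pairwise. The next theorem bounds this effect by the total correlation between modules.

**Theorem 5.** *For every $\gamma>0$ there is a constant $C_\gamma$ with the following property. Let $P$ be a pairwise law, and let $T_0,T_1,\dots,T_m$ partition its variables, with $T_0$ possibly empty. Suppose that, for each $t\ge1$, the marginal $p_t$ on $T_t$ gives probability at least $\gamma$ to every joint value. Then*
$$\sum_{t=1}^m\kappa(p_t)\ \le\ C_\gamma\Big(\sum_{t=0}^mH(T_t)-H([n])\Big).$$

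*Proof.* Call the left side $\kappa$ and the parenthesis $\Delta$. Then $\Delta=D(P\|R)$, where $R=\bigotimes_{t\ge0}p_t$. Move the one-letter variables into $T_0$. The other modules then have finitely many possible alphabet sizes, and the constants below depend only on $\gamma$.

In a module $T_t$ with $t\ge1$, choose three variables, two letters for each of them, and one letter for every other variable. This defines a cube with eight vertices. Let $\nu^+,\nu^-$ be the uniform laws on its two parity classes, in either order. A function is annihilated by all the differences $\nu^+-\nu^-$ exactly when it is a sum of functions of at most two variables. By duality,
$$p_t-p_t^*=\sum_\omega c_\omega(\nu_\omega^+-\nu_\omega^-),\qquad c_\omega\ge0,\qquad\sum_\omega c_\omega\le C_1,$$
where we take $C_1\ge1$. With $\eta=\gamma/C_1$, the law $p_t$ is a mixture of the $\nu_\omega^+$, with weights $\eta c_\omega$, and of point masses.

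Draw the label $U_t$ of this mixture from its posterior given $X_{T_t}$, independently for the different modules, and put $U_0=X_{T_0}$. Use the same channels under $P$ and $R$, so that the laws of $(X,U)$ still have divergence $\Delta$.

Given $U$, each variable has at most two possible values. We can thus apply $\sharp$ conditionally on $U$, obtaining a word $Y$ with $Y_{T_0}=X_{T_0}$. Under $P$, the word $Y$ has the two-variable marginals of $X$. Under $R$, Lemma 1 changes each $\nu^+$ into $\frac58\nu^++\frac38\nu^-$. The law of $Y$ is then $\bigotimes_tq_t$, where
$$q_0=p_0,\qquad q_t=p_t+\tfrac38\eta\,(p_t^*-p_t)\quad(t\ge1).$$
Let $y$ be the law of $Y$ under $P$, with marginals $y_t$. The chain rule and Lemma 1 give
$$\sum_tD(y_t\|q_t)\le D\Big(y\,\Big\|\bigotimes_tq_t\Big)\le4\Delta.$$

For $t\ge1$, the function $\log p_t^*$ is a sum of pair functions, so it has the same mean under $y_t$ and $q_t$. Hence
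$$-\mathbb E_{y_t}\log q_t=H(q_t)-\sum_x\big(y_t(x)-q_t(x)\big)\log\frac{q_t(x)}{p_t^*(x)}.$$
Concavity gives $H(q_t)\ge H(p_t)+\frac38\eta\,\kappa(p_t)$. Also $p_t^*\ge\gamma^{1/\gamma}$, because $-\mathbb E_{p_t}\log p_t^*=H(p_t^*)\le\log(1/\gamma)$. Two applications of Pinsker's inequality then bound the last sum by $C_2\sqrt{\kappa(p_t)D(y_t\|q_t)}$.

Summing over $t$, and using (4) and the Cauchy–Schwarz inequality,
$$\sum_tH(T_t)-\Delta=H(X)\ge H(Y)\ge\sum_tH(T_t)+\tfrac38\eta\kappa-2C_2\sqrt{\kappa\Delta}-4\Delta.$$
This quadratic inequality in $\sqrt\kappa$ gives $\kappa\le C_\gamma\Delta$. ∎

## 3 Discussion

Maximum entropy studies ask whether pairwise interactions suffice to describe a population [10, 11]. The approach of [1] looks for collective structure in the values of the $I_k$. The results above show how far apart these two notions are.

If the alphabets and couplings are unrestricted, no values of the mutual informations of degree at least three exclude a pairwise energy. By Theorem 3, the same holds for almost every mean landscape, and for almost every full landscape of three variables. On a fixed alphabet, even the largest possible order of magnitude of $I_n$ is compatible with a single conserved quantity. Proposition 2 shows that negativity in high degree does not imply frustration either.

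The extreme values are also far from the Brunnian picture. If all proper subfamilies are independent, only $d_{n-2}$ survives in (3), so $|I_n|\le\log N$. The true extrema are larger by a factor of order $2^n/\sqrt n$.

The location of the information does carry evidence about the interactions. By Theorem 2, an Ising model matches the mean landscape of $n/3$ Borromean triples within $O(\sqrt n)$ bits. By the corollary, every Ising model misses their full landscape by an amount proportional to $n$. This supports the practice in [1] of retaining particular modules as well as averages.

Three questions remain open here.

1. We have not found the optimal asymptotic constant in Theorem 1 for fixed $N$, either for all laws or for pairwise laws.
2. The optimal constant in Theorem 4 is unknown. It lies between $9/8$ and $\log(8/3)$, the upper value coming from the uniform law on $\{100,010,001\}$.
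3. For $n\ge4$ and unrestricted alphabets, we do not know whether the full landscapes of pairwise laws are dense among all full landscapes.

## 4 Material and Methods

### 4.1 Charges on several scales

**Lemma 2.** *Let $1=M_0\le M_1\le\dots\le M_n$ be integers, let the charges $a_i(v)$ be independent and uniform on $[M_i]$, and define $\rho$ by (10). There is a choice of $(a,b)$ such that, for every $m$,*
$$\binom nm^{-1}\sum_{|T|=m}\mathbb E\big[\,|\ell_T-\rho(T)|\ \big|\ a,b\big]\le\log\big((n+1)(2n+1)\big).$$

*Proof.* Given the charges, the mean of $2^{\ell_T}$ is the number of values of $Q_T$. For every $l$, this number is at most $nM_lN^{|T\cap(l,n]|}$. Thus $\mathbb E\,2^{\ell_T-\rho(T)}\le n$.

The mean of $2^{-\ell_T}$ is the probability that two independent uniform words of $[N]^T$ have equal charge. They coincide with probability $N^{-|T|}$. Their last difference is at $l$ with probability at most $N^{-|T\cap(l,n]|}$, and their charges then agree with probability at most $1/M_l$. Thus $\mathbb E\,2^{\rho(T)-\ell_T}\le n+1$.

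Consequently
$$\mathbb E\sum_T\binom n{|T|}^{-1}2^{|\ell_T-\rho(T)|}\le(n+1)(2n+1).$$
Choose $(a,b)$ for which the conditional expectation satisfies the same bound, and apply Jensen's inequality. ∎

### 4.2 Counting the words of equal charge

Poisson statistics for random number partitioning were predicted by Mertens [19] and proved by Borgs, Chayes and Pittel [20]. We use the same moment method, with $N$ letters and one prescribed solution.

**Lemma 3.** *Fix $N\ge2$, $\lambda>0$ and $u\in\mathbb Z$. Let the charges be independent Poisson variables of mean $M^2$, with $M$ given by (7), and let $|T|=m=r+u$. As $r\to\infty$, the variable $Z_T-1$ converges in law, with all its moments, to a Poisson variable of random mean $\lambda N^ue^{-G^2/2}$. In particular $\mathbb E\ln Z_T\to F(\lambda N^u)$.*

*Proof.* By symmetry we may take $\xi=(1,\dots,1)$. The $k$-th factorial moment of $Z_T-1$ is the sum, over ordered tuples of distinct words $x^1,\dots,x^k\ne\xi_T$, of the probability that
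$$W=\big(Q_T(x^l)-Q_T(\xi)\big)_{l\le k}$$
vanishes. We have
$$W=\sum_{i,v}a_i(v)\,w(i,v),\qquad w(i,v)_l=1_{x_i^l=v}-1_{v=1},$$
and $W$ has mean zero. Call a tuple *typical* if each of the $N^k$ possible columns $(x_i^1,\dots,x_i^k)$ has frequency within $m^{-1/4}$ of $N^{-k}$. By Hoeffding's inequality, the other tuples form a proportion $O(e^{-2\sqrt m})$.

*Typical tuples.* Uniformly over these tuples,
$$\mathrm{Cov}(W_l,W_{l'})=(1+o(1))\,M^2m(1-1/N)(1+1_{l=l'}).$$
The matrix $(1+1_{l=l'})$ has determinant $k+1$. The characteristic function of $W$ is
$$\exp\Big(M^2\sum_{i,v}\big(e^{\mathrm i\,\vartheta\cdot w(i,v)}-1\big)\Big).$$
Each unit vector of $\mathbb Z^k$ occurs among the $w(i,v)$ for a positive proportion of the indices $i$. The modulus is therefore at most $\exp(-c'M^2m|\vartheta|^2)$ on $[-\pi,\pi]^k$. Rescaling $\vartheta$ by $M\sqrt m$, Fourier inversion and dominated convergence give, uniformly,
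$$\mathbb P(W=0)\sim\big(2\pi M^2m(1-1/N)\big)^{-k/2}(k+1)^{-1/2}.$$
By (7), the total contribution of the typical tuples tends to $(\lambda N^u)^k/\sqrt{k+1}$.

*Other tuples.* Regard $W_1,\dots,W_k$ as linear forms in the charges, and let $d\ge1$ be their rank. Conditioning on all but $d$ suitably chosen charges gives
$$\mathbb P(W=0)\le M^{-d}=O(m^{d/2}N^{-dm}).$$
The atypical tuples of rank $k$ thus contribute $O(m^{k/2}e^{-2\sqrt m})$.

Suppose that $d<k$, and reorder so that $W_1,\dots,W_d$ are independent. By Cramer's rule, the coefficients expressing the other forms belong to a finite set depending only on $k$. These coefficients and $x^1,\dots,x^d$ determine the tuple. If $W_k=\sum_{l\le d}\alpha_lW_l$, then
$$1_{x_i^k=2}=\sum_{l\le d}\alpha_l1_{x_i^l=2}\qquad\text{for all }i.$$
If all $N^d$ columns occurred in $x^1,\dots,x^d$, every subset sum of the $\alpha_l$ would be 0 or 1. Then $\alpha$ would be zero or a unit vector, and $x^k$ would equal $\xi_T$ or one of $x^1,\dots,x^d$. This is excluded, so some column is missing. There are therefore $O((N^d-1)^m)$ tuples of rank $d$, and their contribution tends to zero.

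Finally, $\mathbb E\,e^{-kG^2/2}=(k+1)^{-1/2}$. The limits are thus the factorial moments of the stated mixed Poisson law. That law is determined by its moments, since its random mean is bounded. The bounded first moments give uniform integrability of $\ln Z_T$. ∎

### 4.3 The alternating sum of the limiting profile

**Lemma 4.** *For every $N\ge2$ and $\lambda>0$, we have $\sum_{u\in\mathbb Z}K(\lambda N^u)=\ln N$. For every $N\ge2$, the function $\Phi$ is not identically zero.*

*Proof.* Put $f(\mu)=\mathbb E\ln(1+\mathrm{Poisson}(\mu))$, so that $F(\lambda)=\mathbb Ef(\lambda e^{-G^2/2})$. Since $\mathbb E(1+\mathrm{Poisson}(\mu))^{-1}\le1/\mu$, Jensen's inequality gives
$$\ln\mu\le f(\mu)\le\ln(1+\mu).$$
Hence $F(\lambda)=O(\lambda)$ at 0, and $F(\lambda)=\ln\lambda-\frac12+o(1)$ at infinity. The first assertion follows by telescoping.

We know from Lemma 3 and (6) that $K\ge0$. The first assertion then gives $\int_0^\infty K(\lambda)\,d\lambda/\lambda=(\ln N)^2$. Since also $K(\lambda)=O(\lambda)$ at 0, the Mellin transform
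$$\widetilde K(s)=\int_0^\infty K(\lambda)\lambda^{s-1}d\lambda$$
is continuous on the strip $-1<\operatorname{Re}s\le0$.

The identity $\ln(1+z)=\int_0^\infty e^{-t}(1-e^{-tz})\,dt/t$ and the substitution $y=1-e^{-t}$ give
$$f(\mu)=\int_0^1\frac{1-e^{-\mu y}}{y}\,\varphi(y)\,dy,\qquad\varphi(y)=\frac{y}{-\ln(1-y)}=\int_0^1(1-y)^z\,dz.$$
The binomial series shows that $\varphi(y)=1-\sum_{p\ge1}\gamma_py^p$, with $\gamma_p>0$ and $\sum_p\gamma_p=1$.

For $-1<\operatorname{Re}s<0$, we have
$$\int_0^\infty(1-e^{-\mu y})\mu^{s-1}d\mu=-\Gamma(s)y^{-s},\qquad\mathbb E\,e^{sG^2/2}=(1-s)^{-1/2}.$$
It follows that
$$\widetilde K(s)=(N^s-2+N^{-s})\,(1-s)^{-1/2}\,\Gamma(s)\Big(\frac1s+\sum_{p\ge1}\frac{\gamma_p}{p-s}\Big).$$
By continuity, this formula holds at $s_0=\mathrm i\pi/\ln N$. There the first factor equals $-4$, and the next two are nonzero. The last factor has real part
$$\sum_{p\ge1}\frac{p\,\gamma_p}{p^2+|s_0|^2}>0.$$
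Since $N^{s_0}=-1$, we conclude that
$$\int_1^N\Phi(\lambda)\lambda^{s_0-1}d\lambda=\widetilde K(s_0)\ne0.\qquad∎$$
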